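# Nearly optimal use of exact evaluations for derivative-free expensive convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expensive convex function is to be minimized over a convex body in $\mathbb R^n$ without derivatives. A cheap model is available, but its uniform error $\delta$ is unknown. We give a randomized algorithm that, with high probability, reaches an $\varepsilon$-minimizer after $n(1+\delta^2/\varepsilon^2)$ exact evaluations, up to logarithmic factors. For $64\le\delta/\varepsilon\le\sqrt n$, this is optimal up to such factors. The main step is to show that a convex function with values in $[0,1]$ can be minimized to accuracy $\varepsilon$ over an arbitrary known convex body using $O(n\varepsilon^{-2}\log^{C}(n/\varepsilon))$ function values, where $C$ is an absolute constant. The bounds previously known to us for general bodies are at least quadratic in $n$, even for fixed $\varepsilon$. Only exact evaluations are counted; cheap evaluations and arithmetic are free.

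**Key words:** Inexact Restoration, derivative-free, inexact evaluation, expensive function, convex minimization, evaluation complexity.

**2010 Mathematics Subject Classification:** 65K05, 90C25, 90C56, 90C60.

## 1 Introduction

When an objective function is expensive, it is natural to do most of the work with a cheap approximation and to keep exact evaluations for the end. Often, however, no error bound for the approximation is available. The Inexact Restoration methods of Birgin, Krejić, and Martínez [3, 4, 12] were designed for this situation, and [4] treats the derivative-free case. Its complexity results bound the number of iterations at which the accuracy is poor or the step is long. They leave open the question that motivates the approach: how many exact evaluations does a cheap model save?

We answer this question, up to logarithmic factors, for convex objective functions. Without a model, Protasov's method reduces the optimality gap by a factor $\varepsilon$ with $O(n^2\log n\log(1/\varepsilon))$ values [20]; see also [14]. Kerger [11] showed that a nearly quadratic count is necessary for deterministic methods already at accuracy of order $n^{-1/2}$. Related lower bounds appear in [8, 25]. Evaluations whose accuracy can be prescribed are studied in [18, 24].

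A model with uniform error $\delta$ confines the solution to a convex body on which the objective varies by $O(\delta)$. Nothing is known about the shape of this body. Thus we must minimize a bounded convex function over an *arbitrary* convex body, to moderate relative accuracy.

Existing methods do not do this with a subquadratic number of values. Random-direction methods need $O(n/\varepsilon^2)$ values for 1-Lipschitz functions on the Euclidean unit ball, and they have variants for other special geometries [2, 9, 17, 23]. On a general body, their constants contribute further powers of $n$. Full finite-difference gradients cost $n$ values each, and $\Omega(n)$ gradients may be needed even at fixed accuracy [16]. Methods that tolerate stochastic noise of constant size need $\Omega(n^2)$ values [22].

The main result of this paper, Theorem 2.1, is that $n/\varepsilon^2$ values suffice on every convex body, up to logarithmic factors. As a consequence, a model with unknown error $\delta$ brings the number of exact evaluations down to essentially $n(1+\delta^2/\varepsilon^2)$. No smoothness or Lipschitz condition is required, and the model need not be convex or continuous. A matching lower bound shows that the worst-case saving is polynomial in $n$ precisely when $\delta/\varepsilon$ is polynomially smaller than $\sqrt n$. These are evaluation complexity results for randomized methods. We do not claim polynomial running time, and we give no stopping test.

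The proof has three parts. First, about $\lambda$ function values simulate an observation $\lambda\Gamma+Z$ of a normalized subgradient $\Gamma$, where $Z$ is standard Gaussian. Second, this observation yields an estimate of $\Gamma$ whose error can be given a weight proportional to $\lambda$ in a dual averaging step, at a cost that is only linear in $\lambda$. This is the key new fact (Lemma 4.3). Third, a random choice of $\lambda$ combines these estimates into an unbiased step that uses polylogarithmically many values on average.

Several tools are borrowed: Gaussian smoothing of support functions [1], finite differences at a random point [14], the least-squares error bound in terms of Gaussian width (see [6]), randomized telescoping [21], and the design of estimators by minimax [13]. We also use the posterior resampling identity known as the Nishimori identity (see [26]). Lemmas 4.1 and 4.2 are inspired by Pisier's $K$-convexity estimate [19], with monotonicity replacing central symmetry.

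The main algorithm and results are stated in Section 2. Sections 3 and 4 prove Theorem 2.1. Section 5 gives the lower bound, and Section 6 contains conclusions.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is its closed unit ball. $Z,Z_1,Z_2,\dots$ are standard Gaussian vectors in $\mathbb R^n$, and $\gamma$ is their density. A convex body is a compact convex set with nonempty interior. For a compact convex set $K$, we write $\sigma_K(\theta)=\max_{x\in K}\theta^Tx$, $w(K)=\mathbb E\,\sigma_K(Z)$, and $K^\circ=\{g\mid\sigma_K(g)\le1\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2 Main algorithm

We use the formulation of [4]. Given a set $Y$, a function $h:Y\to\mathbb R_+$, and $f:\Omega\times Y\to\mathbb R$, the problem is

$$\text{Minimize (with respect to }x)\ f(x,y)\ \text{ subject to }\ h(y)=0\ \text{ and }\ x\in\Omega. \tag{1}$$

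**Assumption A1** *The set $\Omega\subset\mathbb R^n$ is a convex body. Each $f(\cdot,y)$ is bounded, and there is a bounded convex function $F:\Omega\to\mathbb R$ such that $f(\cdot,y)=F$ whenever $h(y)=0$.*

An *exact evaluation* is an evaluation of $F$. The functions $f(\cdot,y)$ with $h(y)>0$ are the cheap models, and their use is not counted. We put

$$F_*=\inf_{x\in\Omega}F(x),\qquad \delta(y)=\sup_{x\in\Omega}|f(x,y)-F(x)|.$$

The algorithm does not know $\delta(y)$, and no relation between $\delta(y)$ and $h(y)$ is assumed.

For a convex body $K$, let $\omega(K)$ be the infimum of $w(K')\,w((K')^\circ)$ over the invertible affine images $K'$ of $K$ that contain the origin in their interior. We use the following known estimate, valid for every convex body in $\mathbb R^n$:

$$\omega(K)\le Cn\log^C(n+1). \tag{2}$$

For centrally symmetric bodies, this is the classical $MM^*$ estimate [19]. The general case is due to Bizeul and Klartag [5], who build on E. Milman [15]. We use (2) only to replace $\omega(K)$ by a function of $n$.

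**Theorem 2.1** *Let $K\subset\mathbb R^n$ be a convex body, $\varepsilon\in(0,1/2]$, and $W=\max\{n,6\omega(K)\}$. There is a randomized algorithm, depending only on $K$ and $\varepsilon$, that evaluates a given function $\varphi:\operatorname{int}K\to\mathbb R$ at no more than*

$$C\,W\varepsilon^{-2}\log^7(W/\varepsilon) \tag{3}$$

*points and has the following property. If $\varphi$ is convex and $\sup\varphi-\inf\varphi\le1$, then, with probability at least $1/2$, one of these points satisfies $\varphi(x)\le\inf\varphi+\varepsilon$. By (2), the bound (3) is at most $Cn\varepsilon^{-2}\log^C(n/\varepsilon)$.*

The algorithm of Theorem 2.1 serves as the optimization phase of the following method. The sequence of models is arbitrary. It may be constant, or it may satisfy a restoration condition $h(y_{k+1})\le rh(y_k)$ with $r\in(0,1)$.

**Algorithm 2.1.** Let $\varepsilon>0$, an integer $m\ge1$, and a sequence $\{y_k\}\subset Y$ with $h(y_k)>0$ be given. Set $k\leftarrow0$.

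**Step 1.** *Localization phase*

Set $\Delta_k=2^k\varepsilon$ and let $K_k$ be the closed convex hull of

$$S_k=\{x\in\Omega\mid f(x,y_k)\le\inf f(\cdot,y_k)+3\Delta_k\}.$$

**Step 2.** *Optimization phase*

If $K_k$ has nonempty interior, run the algorithm of Theorem 2.1 independently $m$ times on $K_k$, with $\varphi=F/(5\Delta_k)$ and tolerance $2^{-k}/5$.

**Step 3.** *Updating the iterate*

Let $x_k$ be a point with the smallest exact value computed so far, or any point of $\Omega$ if there is none. Set $k\leftarrow k+1$ and go to Step 1.

**Theorem 2.2** *Suppose that Assumption A1 holds. Iterations $0,\dots,k$ use at most $Cmn4^k\log^C(2^{k+1}n)$ exact evaluations. If $\delta(y_k)\le2^k\varepsilon$, then $F(x_k)\le F_*+\varepsilon$ with probability at least $1-2^{-m}$. In particular, if $\delta(y_k)\le\delta$ for all $k$, then, with this probability, an $\varepsilon$-minimizer is reached after at most*

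$$Cmn\left(1+\frac{\delta^2}{\varepsilon^2}\right)\log^C\!\left(n\left(2+\frac\delta\varepsilon\right)\right) \tag{4}$$

*exact evaluations.*

*Proof:* The first statement follows by summing the bounds of Theorem 2.1. Suppose that $\delta(y_k)\le\Delta_k$. Then $|\inf f(\cdot,y_k)-F_*|\le\Delta_k$, and so

$$\{x\in\Omega\mid F(x)\le F_*+\Delta_k\}\subset S_k\subset\{x\in\Omega\mid F(x)\le F_*+5\Delta_k\}.$$

Since $F$ is bounded and convex, the set on the left contains a small homothetic copy of $\Omega$. Hence $K_k$ is a convex body. The set on the right is convex, so it contains $\operatorname{int}K_k$. Thus $\varphi$ varies by at most 1 on $\operatorname{int}K_k$.

By convexity along segments, the infimum of $F$ over $\operatorname{int}K_k$ is at most $F(x)$ for every $x\in K_k$. It therefore equals $F_*$. By Theorem 2.1, each of the $m$ runs finds an $\varepsilon$-minimizer with probability at least $1/2$. For (4), take the first $k$ with $2^k\varepsilon\ge\delta$. □

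## 3 Solving the subproblem without derivatives

In this section and the next, $\varphi$ is convex and $\sup\varphi-\inf\varphi\le1$. It suffices to prove Theorem 2.1 with $12\varepsilon$ in place of $\varepsilon$ in its conclusion.

After an affine change of variables and a renaming of the body, we may assume that the domain of $\varphi$ is the interior of $(1+\varepsilon)K$, where

$$0\in\operatorname{int}K,\qquad w(K^\circ)=1/3,\qquad w(K)\le W.$$

If a compact convex set $S$ contains $0$ and $s$, then $w(S)\ge\mathbb E\max\{0,s^TZ\}\ge\|s\|/3$. Applying this to $K^\circ$ and $K$ gives

$$K^\circ\subset\mathbb B\subset K\subset3W\mathbb B. \tag{5}$$

For $x\in K$, define

$$L=-K^\circ=\{g\mid g^Tp\ge-1\text{ for all }p\in K\},\qquad L(x)=\{g\in L\mid g^Tx\le1\}.$$

Let $z_*$ minimize $\varphi$ over $K$, and put $z=(1-\varepsilon)z_*\in K$. Convexity gives $\varphi(p/(1+\varepsilon))\le\varphi(p)+\varepsilon$ for every $p$ in the domain. Hence

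$$\varphi(z_*)\le\inf\varphi+\varepsilon. \tag{6}$$

We use the parameters

$$J=\lceil\log_2(8W)\rceil,\quad \ell=\lceil C_0\log(W/\varepsilon)\rceil,\quad \xi=\frac{e^{-\ell}}{n2^J},\quad \varrho=\frac{\varepsilon^2}{2\sqrt n},\quad \tau=\frac{\varepsilon\varrho\,\xi e^{-\ell}}{2n}.$$

The absolute constant $C_0\ge5$ is fixed at the end of Section 4.

### 3.1 A normalized subgradient

Given $x\in K$, draw $x'$ uniformly from $x+[-\varrho,\varrho]^n$. Define $D(0)=0$ and

$$D(u)=\frac{\|u\|_1}{\tau}\left[\varphi\!\left(x'+\frac{\tau u}{\|u\|_1}\right)-\varphi(x')\right],\qquad M(u)=-\frac{D(u)}{\max\{1,D(x)+4\}}. \tag{7}$$

After two initial evaluations, each value of $M$ costs one evaluation of $\varphi$. The next lemma shows that $M$ is nearly linear, with a slope that points towards $z$.

**Lemma 3.1** *There is a vector $\Gamma\in L(x)$, determined by $\varphi$, $x$, and $x'$, with the following properties.*

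*(a) If $\varphi(x')\ge\varphi(z_*)+11\varepsilon$, then $\Gamma^T(z-x)\ge\varepsilon$.*

*(b) With probability at least $1-e^{-\ell}$,*

$$|M(u)-\Gamma^Tu|\le\xi\|u\|_1\quad\text{for all }u\in\mathbb R^n. \tag{8}$$

*Proof:* By (5), the subgradients of $\varphi$ on $K+(\varepsilon/2)\mathbb B$ have norm at most $2/\varepsilon$. This set contains $x+[-2\varrho,2\varrho]^n$. Let $G$ be the least-norm subgradient at $x'$. Then

$$|G^T(x'-x)|\le\varepsilon. \tag{9}$$

Consider the nonnegative quantities

$$E_i=[\varphi(x'+\tau e_i)+\varphi(x'-\tau e_i)-2\varphi(x')]/\tau.$$

As a function of the $i$th coordinate $t$ of $x'$, $E_i$ has the form $Q(t)-Q(t-\tau)$ with $|Q|\le2/\varepsilon$. Integrating in $t$ gives $\mathbb EE_i\le2\tau/(\varepsilon\varrho)$. Hence the event $\mathcal E=\{\max_iE_i\le\xi\}$ has probability at least $1-e^{-\ell}$.

The function $s\mapsto\varphi(x'+s)-\varphi(x')-G^Ts$ is convex and nonnegative. On $\mathcal E$, it is at most $\xi\tau$ at the points $\pm\tau e_i$, and therefore on their convex hull. Thus, on $\mathcal E$,

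$$0\le D(u)-G^Tu\le\xi\|u\|_1\quad\text{for all }u. \tag{10}$$

Put $\beta=G^Tx$. By the subgradient inequality and (9), $G^Tp\le\beta+3/2$ for all $p\in K$. Taking $p=0$ gives $\beta\ge-3/2$.

Let $\nu=D(x)+4$ on $\mathcal E$ and $\nu=\beta+4$ otherwise. Since $\xi\|x\|_1\le1$, we have $5/2\le\beta+4\le\nu\le\beta+5$ in both cases. Define $\Gamma=-G/\nu$. Then $\Gamma^Tp\ge-1$ on $K$ and $\Gamma^Tx=-\beta/\nu\le1$, so $\Gamma\in L(x)$. Part (b) follows from (10).

Under the hypothesis of (a), the subgradient inequality and (9) give $G^T(x-z_*)\ge10\varepsilon$. Therefore,

$$G^T(x-z)=(1-\varepsilon)G^T(x-z_*)+\varepsilon\beta\ge\varepsilon(5+\beta)\ge\varepsilon\nu,$$

which proves (a). □

### 3.2 Gaussian observations

The following procedure turns values of $M$ into noisy observations of $\Gamma$. Each observation locates $\Gamma$ more precisely, and this makes the next one cheaper to simulate.

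**Algorithm 3.1.** Let $j\in\{0,\dots,J\}$ and $M$ be given. Set $g_0=0$ and $i\leftarrow0$.

**Step 1.** Set $n_i=128\cdot2^i\ell^2$ and $a_i=2^i/\sqrt{n_i}$.

**Step 2.** Generate $u_1,\dots,u_{n_i}$ independently, each as follows. Draw a standard Gaussian vector $u$ and accept it with probability

$$\min\left\{1,\tfrac12\exp\big(a_i(M(u)-g_i^Tu)\big)\right\}.$$

Repeat until a vector is accepted. After $3\ell$ rejections, use the zero vector.

**Step 3.** Set $U_i=2^ig_i+n_i^{-1/2}(u_1+\dots+u_{n_i})$. Let $g_{i+1}$ be the Euclidean projection of $2^{-i}U_i$ onto $L$.

**Step 4.** If $i=j$, **return** $U_0,\dots,U_j$. Otherwise, set $i\leftarrow i+1$ and go to Step 1.

**Lemma 3.2** *Algorithm 3.1 uses at most $768\cdot2^j\ell^3$ values of $M$. If (8) holds for some $\Gamma\in L$, then the law of $(U_0,\dots,U_j)$ is within total variation distance $C2^J\ell^2e^{-\ell}$ of the law of independent vectors $U_i\sim\mathcal N(2^i\Gamma,I)$.*

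*Proof:* The number of values is at most $3\ell\sum_{i\le j}n_i$. For the second statement, condition on the stages before $i$ and suppose that

$$\|\Gamma-g_i\|^2\le8\ell\,2^{-i}. \tag{11}$$

By (5), this holds for $i=0$. Put $d=a_i(\Gamma-g_i)$, so that $\|d\|^2\le1/(16\ell)$.

Let $p(u)$ be $\gamma(u)$ times the acceptance probability, and let

$$\bar p(u)=\tfrac12e^{d^Tu}\gamma(u)=\tfrac12e^{\|d\|^2/2}\gamma(u-d).$$

The function $t\mapsto\min\{1,e^t/2\}$ is 1-Lipschitz. Hence, by (8) and the Gaussian tail bound,

$$\int|p-\bar p|\le a_i\xi n+\mathbb P\big(d^T(Z+d)>\log2\big)\le2e^{-\ell}.$$

Since $\int\bar p\ge1/2$, a trial is accepted with probability at least $1/3$. All $3\ell$ trials therefore fail with probability at most $e^{-\ell}$, and each vector generated at Step 2 is within distance $Ce^{-\ell}$ of $\mathcal N(d,I)$. As $2^ig_i+\sqrt{n_i}\,d=2^i\Gamma$, we can couple $U_i$ with $2^i\Gamma+Z$, where $Z$ is independent of the past, with failure probability at most $Cn_ie^{-\ell}$.

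When $U_i=2^i\Gamma+Z$, the projection inequality gives

$$\|g_{i+1}-\Gamma\|^2\le2^{-i}Z^T(g_{i+1}-\Gamma)\le2^{-i}\sigma_{L-\Gamma}(Z).$$

The function $\sigma_{L-\Gamma}$ is 2-Lipschitz and has Gaussian mean $1/3$. By Gaussian concentration, $\sigma_{L-\Gamma}(Z)\le1/3+2\sqrt{2\ell}\le4\ell$ with probability at least $1-e^{-\ell}$. In that case (11) holds for $i+1$. Summing the failure probabilities completes the proof. □

## 4 Optimization phase

The method keeps a dual vector $\theta$ and works at the point $\nabla\Phi(\theta)$, where

$$\Phi(\theta)=\mathbb E\,\sigma_K(\theta+Z).$$

The function $\Phi$ is smooth and convex. Moreover, $\nabla\Phi(\theta)\in K$, $\Phi(0)\le W$, and $\Phi(\theta)\ge\sigma_K(\theta)$. The cost of a dual step $v$ is

$$B_\theta(v)=\Phi(\theta+v)-\Phi(\theta)-\nabla\Phi(\theta)^Tv.$$

This is a nonnegative, convex, Lipschitz function of $v$, and $B_\theta(0)=0$. We set

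$$\kappa=\frac{\varepsilon}{64(J+1)},\qquad \eta=\frac{\kappa}{10J^2},\qquad q=\frac{1-\kappa}{1+\kappa}.$$

### 4.1 Weakly correlated monotone maps

**Lemma 4.1** *Let $b(\rho)=\sum_{i\ge0}b_i\rho^i$ have real coefficients with $|b_i|\le2^J$. Suppose that $0\le b(\rho)\le b(0)$ for $\rho\in[-1/2,0]$. Then*

$$|b(\rho)-b(0)|\le\kappa\,(b(0)+1)\quad\text{whenever }|\rho|\le\eta. \tag{12}$$

*Proof:* Let $Q$ be the Taylor polynomial of $b$ of degree $J$, and let $A=b(0)+1$. For $|\rho|\le1/2$,

$$|b(\rho)-Q(\rho)|\le(2|\rho|)^{J+1}\le2|\rho|.$$

Thus $|Q|\le A$ on $[-1/2,0]$. On an interval of length $1/2$, Markov's inequality bounds the supremum norm of the derivative of a polynomial of degree at most $J$ by $4J^2$ times that of the polynomial. Iterating gives $|Q^{(i)}(0)|\le(4J^2)^iA$. For $|\rho|\le\eta$, it follows that

$$|b(\rho)-b(0)|\le A\big(e^{4J^2\eta}-1\big)+2\eta\le10J^2\eta A=\kappa A.\qquad\square$$

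For $p\in K$ and $g\in L$, the product $p^Tg$ is at least $-1$, but it may be as large as a multiple of $W$. For gradient maps, the lower bound alone turns out to be enough.

**Lemma 4.2** *Let $X:\mathbb R^n\to K$ and $\Psi:\mathbb R^n\to L$ be measurable selections of the subdifferentials of two convex functions. Let $Z$ and $Z_\rho$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Then*

$$b(\rho)=1+\mathbb E\,[X(Z)^T\Psi(Z_\rho)]$$

*satisfies (12).*

*Proof:* Let $X_i$ and $\Psi_i$ be the components of degree $i$ in the Hermite expansions of $X$ and $\Psi$. Then

$$b(\rho)=1+\sum_{i\ge0}\rho^i\langle X_i,\Psi_i\rangle_{L^2(\gamma)}.$$

By (5), the coefficients are bounded in absolute value by $1+3W\le2^J$. By the definition of $L$, $b\ge0$.

If $X$ and $\Psi$ are smooth with bounded derivatives, Gaussian integration by parts gives, for $|\rho|<1$,

$$b'(\rho)=\mathbb E\operatorname{tr}\big(\nabla X(Z)\nabla\Psi(Z_\rho)\big)\ge0,$$

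because both matrices are symmetric positive semidefinite. In general, mollify the two convex functions and use dominated convergence. Thus $b$ is nondecreasing, and Lemma 4.1 applies. □

### 4.2 Estimators

One would expect an error that is given weight $\lambda$ to have a cost of order $\lambda^2$. The next lemma shows that, for a suitable estimator, the cost is only of order $\lambda$.

**Lemma 4.3** *Let $\theta\in\mathbb R^n$, $x=\nabla\Phi(\theta)$, and $\lambda>0$. There is a measurable map $\psi=\psi_{\theta,\lambda}:\mathbb R^n\to L$ such that, for every $\Gamma\in L(x)$ and $U=\lambda\Gamma+Z$,*

$$\mathbb EB_\theta\!\left(\tfrac{\eta\lambda}{2}\big[\Gamma-(1+\kappa)\psi(U)\big]\right)+\mathbb EB_\theta\!\left(\tfrac{\eta\lambda}{2}\big[(1-\kappa)\psi(U)-\Gamma\big]\right)\le4\eta\kappa\lambda. \tag{13}$$

*The map can be chosen measurably in $\theta$.*

*Proof:* We first let $\Gamma$ be random, with a finitely supported law $\pi$ on $L(x)$, and prove the bound on average.

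Put $\mu=\lambda/2$. Let $Z_1,Z_2,Z_3$ be independent of each other and of $\Gamma$, and set

$$R_1=\mu\Gamma+Z_1,\qquad R_2=\mu\Gamma+Z_2,\qquad U=\lambda\Gamma+Z_1.$$

Note that $R_1+R_2=U+Z_2$. By Bayes' formula, $\mathbb E[\Gamma\mid R_1,R_2]=\Psi(R_1+R_2)$, where

$$\Psi(r)=\nabla_r\left[\frac1\mu\log\sum_g\pi(g)\exp\big(\mu g^Tr-\mu^2\|g\|^2\big)\right].$$

Thus $\Psi$ is the gradient of a convex function and takes its values in $L$. Define

$$\psi(r)=\mathbb E\,\Psi(r+Z_2).$$

Then $\psi$ takes its values in $L$, and $\mathbb E\psi(U)=\mathbb E\Gamma$.

Using fresh randomness, draw $\Gamma'$ from the conditional law of $\Gamma$ given $(R_1,R_2)$. The pairs $(\Gamma',R_2)$ and $(\Gamma,R_2)$ have the same law. Consequently,

$$R_2-\mu\Gamma'=Z_2+\mu(\Gamma-\Gamma')$$

is a standard Gaussian vector, and it is independent of $Z_3$.

Fix $\rho\in\{\eta,-\eta\}$ and put $\tilde Z=\rho Z_2+\sqrt{1-\rho^2}\,Z_3$. This vector is standard Gaussian and independent of $(\Gamma,Z_1)$. By the preceding observation, $\tilde Z+\rho\mu(\Gamma-\Gamma')$ is also standard Gaussian. Define

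$$v=\rho\mu\,(\Gamma-\psi(U))-\eta\mu\kappa\,\psi(U).$$

The vector $v$ depends only on $(\Gamma,Z_1)$. The two choices of $\rho$ give the two arguments of $B_\theta$ in (13).

Let $X(r)\in K$ be the least-norm subgradient of $\sigma_K$ at $\theta+v+r$. By convexity,

$$\sigma_K\big(\theta+\tilde Z+\rho\mu(\Gamma-\Gamma')\big)\ge\sigma_K(\theta+v+\tilde Z)+\mu X(\tilde Z)^T\big[\rho(\psi(U)-\Gamma')+\eta\kappa\psi(U)\big]. \tag{14}$$

Condition on $(\Gamma,Z_1)$, and let $b$ be the function of Lemma 4.2 for the maps $X$ and $\Psi(U+\cdot)$. Given $(\Gamma,Z_1,Z_2,Z_3)$, the mean of $\Gamma'$ is $\Psi(U+Z_2)$. Therefore,

$$\mathbb E[X(\tilde Z)^T\Gamma'\mid\Gamma,Z_1]=b(\rho)-1,\qquad \mathbb E[X(\tilde Z)^T\psi(U)\mid\Gamma,Z_1]=b(0)-1.$$

By (12), the conditional mean of the last term in (14) is

$$\mu\rho\,(b(0)-b(\rho))+\mu\eta\kappa\,(b(0)-1)\ge-2\mu\eta\kappa.$$

The possibly large number $b(0)$ has cancelled, which is the purpose of the factors $1\pm\kappa$. Taking expectations in (14) gives

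$$\mathbb E\Phi(\theta+v)\le\Phi(\theta)+2\mu\eta\kappa.$$

Moreover, $-x^T\mathbb Ev=\mu\eta\kappa\,x^T\mathbb E\Gamma\le\mu\eta\kappa$. Hence $\mathbb EB_\theta(v)\le3\mu\eta\kappa$. Adding the two choices of $\rho$, we find that the $\pi$-average of the left side of (13) is at most $3\eta\kappa\lambda$.

We now remove $\pi$. The measurable maps $\mathbb R^n\to L$ form a convex, weakly compact subset of $L^2(\gamma;\mathbb R^n)$. For fixed $\Gamma$, the left side of (13) is convex in $\psi$. It is also norm continuous, because $B_\theta$ is Lipschitz and the density of $U$ with respect to $\gamma$ belongs to $L^2(\gamma)$. Hence it is weakly lower semicontinuous.

The $\pi$-average is affine in $\pi$. By the minimax theorem of Fan [10], minimization and supremum may be interchanged for a function that is convex and lower semicontinuous on a compact convex set in the first variable and concave in the second. Thus a single $\psi$ gives the bound $3\eta\kappa\lambda$ for all $\Gamma\in L(x)$.

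Finally, for fixed $\psi$, the left side of (13) is continuous in $(\theta,\Gamma)$. The condition $\Gamma\in L(\nabla\Phi(\theta))$ is closed, and $L$ is compact. Hence the same $\psi$ gives the bound $4\eta\kappa\lambda$ in a neighborhood of $\theta$. Countably many such neighborhoods cover $\mathbb R^n$, which gives a measurable choice. □

The next lemma covers two extreme estimates: the zero vector and the raw observation.

**Lemma 4.4** *If $\Gamma\in L(\nabla\Phi(\theta))$, then $B_\theta(\eta\Gamma/4)\le\eta\kappa$. Moreover, $\mathbb EB_\theta(\eta Z/2)\le2^J\eta\kappa$.*

*Proof:* The function $b(t)=1+\Gamma^T\nabla\Phi(\theta+t\Gamma)$ is nonnegative and nondecreasing, and $b(0)\le2$. By a Gaussian change of measure,

$$b(t)=\mathbb E\left[\big(1+\Gamma^T\nabla\sigma_K(\theta+Z)\big)\,e^{t\Gamma^TZ-t^2\|\Gamma\|^2/2}\right].$$

The coefficient of $t^i$ in the exponential has $L^2(\gamma)$ norm $\|\Gamma\|^i/\sqrt{i!}\le1$. So the coefficients of $b$ are bounded in absolute value by $1+3W\le2^J$. By Lemma 4.1,

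$$B_\theta(\eta\Gamma/4)=\int_0^{\eta/4}(b(t)-b(0))\,dt\le3\eta\kappa/4.$$

For the second statement, put $a=\sqrt{1+\eta^2/4}$. By subadditivity of $\sigma_K$,

$$\mathbb E\Phi(\theta+\eta Z/2)=\mathbb E\sigma_K(\theta+aZ)\le\Phi(\theta)+(a-1)W.$$

Since $(a-1)W\le\eta^2W/8\le2^J\eta\kappa$, the proof is complete. □

### 4.3 Randomized dual averaging

**Algorithm 4.1.** Set $T=\lceil512W/(\eta\varepsilon)\rceil$, $\theta_0=0$, and $k\leftarrow0$. The algorithm is interrupted if it is about to exceed $N_{\max}=3200\,T(J+1)\ell^3$ evaluations.

**Step 1.** Set $x_k=\nabla\Phi(\theta_k)$. Draw $x_k'$, evaluate $\varphi(x_k')$, and define $M$ by (7) with $x=x_k$.

**Step 2.** Draw an integer $j\ge0$ with probability $2^{-j-1}$. If $j>J$, set $s_k=0$ and go to Step 4. Otherwise, compute $U_0,\dots,U_j$ by Algorithm 3.1.

**Step 3.** With the notation

$$V_{-1}=0,\qquad V_i=\psi_{\theta_k,2^i}(U_i)\ \ (0\le i<J),\qquad V_J=\frac{2^{-J}U_J}{1-\kappa},$$

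set

$$s_k=\eta\,2^{j-3}q^j\big[(1-\kappa)V_j-(1+\kappa)V_{j-1}\big]. \tag{15}$$

**Step 4.** Set $\theta_{k+1}=\theta_k+s_k$ and $k\leftarrow k+1$. If $k<T$, go to Step 1.

**Lemma 4.5** *Fix $\theta_k$ and $\Gamma\in L(x_k)$. Suppose that the vectors $U_i$ have the laws $\mathcal N(2^i\Gamma,I)$ and are independent of $j$. Then*

$$\mathbb Es_k=\frac{\eta q^J}{16}\,\Gamma\qquad\text{and}\qquad\mathbb EB_{\theta_k}(s_k)\le\frac{\eta\varepsilon}{64}.$$

*Proof:* Since $q(1+\kappa)=1-\kappa$, the expectation telescopes:

$$\mathbb Es_k=\frac{\eta(1-\kappa)}{16}\sum_{j=0}^J\big(q^j\,\mathbb EV_j-q^{j-1}\,\mathbb EV_{j-1}\big)=\frac{\eta q^J}{16}\,\Gamma.$$

For the second statement, define

$$A_i=\eta2^{i-1}[\Gamma-(1+\kappa)V_i]\ \ (-1\le i<J),\qquad A_i'=\eta2^{i-1}[(1-\kappa)V_i-\Gamma]\ \ (0\le i\le J).$$

Here $A_{-1}=\eta\Gamma/4$, and $A_J'$ has the law of $\eta Z/2$. By Lemmas 4.3 and 4.4, both $\mathbb EB_{\theta_k}(A_i)$ and $\mathbb EB_{\theta_k}(A_i')$ are at most $4\cdot2^i\eta\kappa$ in the indicated ranges.

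By (15), $s_k=q^j(\frac14A_j'+\frac12A_{j-1})$ is a convex combination of $A_j'$, $A_{j-1}$, and $0$. Hence $\mathbb E[B_{\theta_k}(s_k)\mid j]\le2^{j+1}\eta\kappa$ for $j\le J$. Averaging over $j$ gives the bound $(J+1)\eta\kappa=\eta\varepsilon/64$. □

*Proof of Theorem 2.1:* For any function $\varphi$, convex or not, Algorithm 4.1 is well defined and evaluates $\varphi$ only in its domain. Since $T\le CWJ^3/\varepsilon^2$, the number $N_{\max}$ is bounded by (3).

Suppose now that $\varphi$ satisfies the hypotheses. Let $\Gamma_k$ be the vector of Lemma 3.1 at iteration $k$. Consider an *ideal run*, in which there is no interruption and the $U_i$ are replaced by fresh independent samples from $\mathcal N(2^i\Gamma_k,I)$. Let $k_*$ be the first $k<T$ such that $\varphi(x_k')<\varphi(z_*)+11\varepsilon$, and let $k_*=T$ if there is none. Put

$$P_k=\Phi(\theta_k)-\theta_k^Tz.$$

Then $P_k\ge0$, $P_0\le W$, and

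$$P_{k+1}-P_k=B_{\theta_k}(s_k)-s_k^T(z-x_k).$$

Condition on the history up to and including $x_k'$, and suppose that $k<k_*$. We have $q^J\ge1-2\kappa J\ge1/2$. By Lemmas 3.1(a) and 4.5, the conditional mean of $P_{k+1}-P_k$ is at most

$$\frac{\eta\varepsilon}{64}-\frac{\eta\varepsilon}{32}=-\frac{\eta\varepsilon}{64}.$$

Summing over $k<k_*$ gives $\mathbb Ek_*\le64W/(\eta\varepsilon)$. Therefore $\mathbb P(k_*=T)\le1/8$.

By Lemmas 3.1(b) and 3.2, the actual run without interruption can be coupled with the ideal run so that they differ with probability at most $CT2^J\ell^2e^{-\ell}$. The number $T2^J$ is bounded by a polynomial in $W/\varepsilon$. Hence we may fix $C_0$ so that this probability is at most $1/8$.

Finally, the expected number of evaluations in one actual iteration is at most

$$2+\sum_{j=0}^J2^{-j-1}\cdot768\cdot2^j\ell^3\le400(J+1)\ell^3.$$

So an interruption occurs with probability at most $1/8$. Altogether, with probability at least $5/8$, some evaluated point has value below $\varphi(z_*)+11\varepsilon$. By (6), this value is below $\inf\varphi+12\varepsilon$. □

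## 5 Lower bound

The bound of this section is not claimed as new; compare [8, 11, 25]. The use of a maximum of linear functions, and of the product structure of what is known about its pieces, follows Kerger [11]. We include a short proof in the form needed for randomized methods.

**Theorem 5.1** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and let $p$ be an integer with $1\le p\le n/4$. Consider a randomized algorithm that makes at most $N\le cpn/\log(2p)$ evaluations and returns $\hat x\in\mathbb B$. Then there is a convex function $F:\mathbb B\to[-1,1]$ such that*

$$\mathbb EF(\hat x)-\min_{\mathbb B}F\ge\frac1{32\sqrt p}.$$

*Proof:* Let $A$ be a $p\times n$ matrix whose rows $a_i^T$ are independent standard Gaussian vectors, each conditioned on $\|a_i\|\le2\sqrt n$. Define

$$F(x)=\frac1{2\sqrt n}\max_i a_i^Tx.$$

It suffices to prove the bound on average over $A$, for a deterministic algorithm that makes exactly $N\ge1$ evaluations.

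For an unconditioned Gaussian matrix, the least singular value is at least $\sqrt n-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$ [7]. Hence, for large $n$, with probability at least $1/2$, the conditioning event holds and the least singular value is at least $\sqrt n/4$. In that case, every convex combination of the rows has norm at least $\sqrt n/(4\sqrt p)$, and so $\min F\le-1/(8\sqrt p)$. Since always $\min F\le0$,

$$\mathbb E\min_{\mathbb B}F\le-\frac1{16\sqrt p}. \tag{16}$$

With each value, reveal also the smallest maximizing index. Let $\mathcal T$ be the resulting transcript. Each answer imposes one linear equation on one row and separate linear inequalities on the others. By induction, the rows are conditionally independent given $\mathcal T$.

Let $\bar A=\mathbb E[A\mid\mathcal T]$, with rows $\bar a_i^T$. The variances of the rows add both before and after conditioning on $\mathcal T$. The law of total variance therefore gives $\mathbb E\|\sum_i\bar a_i\|^2=\mathbb E\|\bar A\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Bounding the maximum by the average, we obtain

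$$\mathbb EF(\hat x)\ge-\frac{(\mathbb E\|\bar A\|_F^2)^{1/2}}{2p\sqrt n}. \tag{17}$$

Let $H(\mathcal T)=\bar A/\|\bar A\|_F$, with $H=0$ where this is undefined. For $\iota\in\{1,\dots,p\}^N$, let $\mathcal T_\iota$ be the transcript obtained when the $t$th query is answered with the index $\iota_t$ and the value of that piece. The algorithm is extended arbitrarily to inconsistent transcripts. Put $R_\iota=\langle H(\mathcal T_\iota),A\rangle$. The true transcript is one of the $\mathcal T_\iota$. Hence, by Jensen's inequality,

$$\mathbb E\|\bar A\|_F^2\le\mathbb E\langle H(\mathcal T),A\rangle^2\le\mathbb E\max_\iota R_\iota^2.$$

For fixed $\iota$, $R_\iota$ is the last of $N+1$ adaptively chosen linear measurements of $A$, and its functional has norm at most 1. For an unconditioned Gaussian matrix, Gram–Schmidt orthogonalization shows that $R_\iota^2$ is stochastically dominated by a $\chi^2$ variable with $N+1$ degrees of freedom. Conditioning at most doubles expectations of nonnegative variables, so $\mathbb Ee^{R_\iota^2/4}\le2\cdot2^{(N+1)/2}$. Therefore,

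$$\mathbb E\max_\iota R_\iota^2\le4\log\big(2p^N2^{(N+1)/2}\big)\le CN\log(2p).$$

If $c$ is small enough, (17) gives $\mathbb EF(\hat x)\ge-1/(32\sqrt p)$. Together with (16), this proves the theorem. □

To apply this to (1), take $\Omega=\mathbb B$, multiply $F$ by $\delta$, and let all the cheap models vanish. Then $\delta(y)\le\delta$ for every $y$. For $\delta\ge64\varepsilon$ and $n\ge n_0$, choose $p=\lfloor\min\{n/4,(\delta/(64\varepsilon))^2\}\rfloor$. It follows that an expected error of at most $\varepsilon$ requires

$$\frac{c\,n\min\{n,\delta^2/\varepsilon^2\}}{\log n}$$

exact evaluations in the worst case, even if $\delta$ is known.

A method that finds an $\varepsilon$-minimizer with probability $1/2$ can be repeated $O(\log n)$ times, keeping the best point, to make its expected error smaller than $\delta/(32\sqrt p)$. It therefore obeys the same bound with $\log^2n$ in the denominator. Thus (4) is optimal up to logarithmic factors for $64\le\delta/\varepsilon\le\sqrt n$. For larger ratios, the lower bound is nearly quadratic in $n$, like the cost of Protasov's method.

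## 6 Conclusions

For convex problems, a cheap model with uniform error $\delta$ reduces the number of exact evaluations to $n(1+\delta^2/\varepsilon^2)$, up to logarithmic factors. In the range $64\le\delta/\varepsilon\le\sqrt n$, no method does substantially better, even if it is given $\delta$. In this sense, working without error bounds, as Inexact Restoration does, costs at most logarithmic factors in reaching a solution. The underlying fact is that, up to such factors, no convex body needs more function values than the $n/\varepsilon^2$ that suffice for Lipschitz functions on the Euclidean ball.

Two questions remain open. The estimators of Lemma 4.3 come from a minimax theorem, and we do not know how to compute them in polynomial time. Moreover, when $\delta$ is unknown, Algorithm 2.1 reaches an approximate minimizer without recognizing it. We do not know whether a reliable stopping test can be added at the same cost.
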